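\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Temporal Aggregation of Nonsymmetric\\ Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random set is often obtained from an event stream by listing the items that
have at least one event in a time window. We determine all streams with
stationary independent increments for which this set is a determinantal point
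process (DPP) at every window length. Such streams are driven by Poisson common
shocks. First, we show that the set is determinantal either for all window
lengths or for only finitely many. Which case occurs depends on the groups of
items that can be hit together, and not on the rates. Second, we characterize
the families of groups in the first case by three combinatorial conditions,
involving a circular ordering of the items, and we construct real kernels for
all of them. Third, we show that kernels with a positive semidefinite symmetric
part can be correct at all frequencies only if the items split into independent
singletons and pairs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A determinantal point process (DPP) is a random subset of $\{1,\ldots,n\}$ whose
probabilities are given by the principal minors of a kernel matrix. Nonsymmetric
kernels allow for positive dependence
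\citep{brunel2018,gartrell2019,poinas2024}. \citet{gl2026a} develop their
identification and estimation, and fit them to two streams of cyber events. In
both applications the observed set lists the items with at least one event in a
window, which is a week for one dataset and a second for the other. The window
is chosen by the analyst, and doubling it replaces two sets by their union. This
raises a question that does not seem to have been studied: which event streams
are determinantal at every sampling frequency? We answer it for streams with
stationary independent increments, that is, when the observed sets are
independent and identically distributed at every frequency.

These streams are the common-shock models of \citet{marshall1967}. The resulting
sets are infinitely divisible for the union \citep{matheron1975}, and are called
Poisson representable by \citet{forsstrom2025}. The closest earlier result is
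the theorem of \citet{borodin2008} that the trajectory of a loop-free Markov
chain is determinantal. It covers the case where the items lie on a line and
every shock hits an interval, because the items that are not hit then form such
a chain \citep[compare][Lemma~3.4]{forsstrom2025}. Shocks on neighboring pairs
of a line are also covered by the theorem of \citet{borodin2010} on
one-dependent processes. \citet{gl2026b} study decompositions of the count of a
DPP in a fixed window. Infinite divisibility for sums has been characterized for
permanental vectors \citep{eisenbaum2009}. We know of no earlier
characterization for unions of determinantal sets.

Our main result is a necessary and sufficient condition, valid for every $n$ and
for all rates, without any genericity assumption. The shocks must form no ring
of length four or more, and the items must admit a circular ordering that
satisfies two conditions on four items. If this fails, at most finitely many
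window lengths give a DPP. The circular ordering is found in the kernel itself,
as a cycle that dominates the determinant when the window is long. The
admissible families include the interval families and also branching ones. For
instance, shocks on the edges of a graph are admissible exactly when every cycle
of the graph is a triangle.

The kernel classes used in estimation are much less stable. If the symmetric
part of the kernel must be positive semidefinite, any dependent group of three
items is ruled out beyond an explicit window length. For the diagonal-skew
model, two frequencies already force the items into independent singletons and
pairs.

Section~\ref{sec:models} defines the streams and the kernels.
Section~\ref{sec:main} states the characterization and works out special cases,
Section~\ref{sec:constrained} treats the constrained models, and
Section~\ref{sec:conclusion} concludes. The appendix contains the longer proofs.

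\section{Event streams and DPP models}
\label{sec:models}

\subsection{Definitions}

Let $V=\{1,\ldots,n\}$. We write $xy$, $xyz$ for small sets of items, and $s+x$,
$s-x$ for adding or removing an item. A random set $S\subseteq V$ is a DPP if
there is a real matrix $K$ with $\PP(s\subseteq S)=\det K_s$ for all $s$, where
$K_s$ is the principal submatrix indexed by $s$. By inclusion--exclusion, this
is equivalent to:
\begin{equation}
\label{eq:void}
\PP(S\cap s=\varnothing)=\det(I-K)_s,\qquad s\subseteq V.
\end{equation}
All our sets satisfy $\PP(S=\varnothing)>0$. The likelihood kernel
$L=(I-K)^{-1}-I$ then exists, and:
\begin{equation}
\label{eq:L}
\frac{\PP(S=s)}{\PP(S=\varnothing)}=\det L_s,
\qquad
\frac{\PP(S\subseteq s)}{\PP(S=\varnothing)}=\det(I+L)_s .
\end{equation}
Following \citet{gl2026a}, $\cL_\Sigma$ denotes the kernels $L=\Sigma+A$ with
$\Sigma$ symmetric positive semidefinite and $A'=-A$. The diagonal-skew model
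$\cL_\Lambda$ is the subclass in which $\Sigma$ is diagonal.

\subsection{The common-shock representation}

Let $S(t)$ be the set observed in a window of length $t$. We assume that
$\PP(S(1)=\varnothing)>0$, and that $S(t_1+t_2)$ is distributed as the union of
independent copies of $S(t_1)$ and $S(t_2)$. The next lemma is classical
\citep{marshall1967,matheron1975}.

\begin{lm}
\label{lem:rep}
There are unique rates $\nu(u)\geq0$, indexed by the nonempty $u\subseteq V$,
such that:
\[
\PP(S(t)\cap s=\varnothing)
=\exp\Big\{-t\sum_{u:\,u\cap s\neq\varnothing}\nu(u)\Big\}.
\]
\end{lm}
\begin{proof}
The left side is positive, nonincreasing and multiplicative in $t$, so it equals
$e^{-t\psi(s)}$. By inclusion--exclusion, $\PP(S(t)=u)/t$ has a limit
$\nu(u)\geq0$ as $t\to0$. Summing over the sets $u$ that meet $s$ gives
$\psi(s)$. Uniqueness follows by M\"obius inversion.
\end{proof}

Thus each set $u$ is hit at the times of a Poisson process of rate $\nu(u)$, and
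every choice of rates defines a stream. We reserve the word \emph{shock} for a
set $u$ with $|u|\geq2$ and $\nu(u)>0$, and denote the family of shocks by
$\cH$. The \emph{trace} of $u$ on $s$ is $u\cap s$. The shocks of the marginal
stream $S(t)\cap s$ are the traces with at least two items.

Write $x\sim y$ if a shock contains both $x$ and $y$. This defines a graph
$\Gamma$, whose edges are the positively correlated pairs. A set $s$ is
\emph{connected} if the induced graph $\Gamma[s]$ is. For $|s|\geq2$, let:
\[
\rho_s=\sum_{u\supseteq s}\nu(u),\qquad \kappa_s=e^{t\rho_s}-1 .
\]
We remove the rates of single items by the normalization:
\begin{equation}
\label{eq:F}
F(s)=\frac{\PP(S(t)\cap s=\varnothing)}{\prod_{x\in s}\PP(x\notin S(t))}
=\exp\Big\{t\sum_{u\in\cH}\nu(u)\,(|u\cap s|-1)_+\Big\}.
\end{equation}
By \eqref{eq:void}, $S(t)$ is a DPP if and only if there is a real matrix $N$
such that:
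\begin{equation}
\label{eq:N}
\det N_s=F(s),\qquad s\subseteq V.
\end{equation}
The matrix $N$ is $I-K$ with its rows rescaled to give a unit diagonal.

\section{Determinantal streams}
\label{sec:main}

\subsection{The characterization}

A set $p$ of $m\geq3$ items is a \emph{ring of length $m$} if the traces on $p$
with between $2$ and $m-1$ items are exactly the $m$ edges of a cycle through
$p$. For four distinct items, we say that $b$ \emph{bypasses} $d$ between $a$
and $c$ if each of the pairs $ab$ and $bc$ lies in a shock that does not contain
$d$. One shock may serve for both pairs.

\begin{defn}
The family $\cH$ is \emph{admissible} if:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item there is no ring of length four or more,
\end{enumerate}
and the items can be placed on a circle so that, whenever four items $a,b,c,d$
occur on it in this order:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em,start=2]
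\item if $a\sim c$, every shock containing $b$ and $d$ contains $a$ or $c$;
\item $b$ and $d$ do not bypass each other between $a$ and $c$.
\end{enumerate}
\end{defn}

Condition (C3) allows one of the two bypasses, but not both. Condition (C2) says
that a shock cannot cross an edge of $\Gamma$ without containing one of its
ends.

\begin{prop}[Characterization]
\label{prop:main}
The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $S(t)$ is a DPP for every $t>0$;
\item $S(t)$ is a DPP for infinitely many $t>0$;
\item the family of shocks $\cH$ is admissible.
\end{enumerate}
The equivalence remains true if complex kernels are allowed. If $\cH$ has a ring
of length five or more, then $S(t)$ is not a DPP for any $t>0$.
\end{prop}
\begin{proof}
See Appendices~\ref{app:cycles}--\ref{app:triangle}.
\end{proof}

In particular, the property does not depend on the values of the positive rates.
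The last statement applies to a natural model for the sector-by-breach arrays of
\citet{gl2026a}. Suppose that the shocks are the rows and the columns of an
array of size at least $3\times3$, and possibly the whole array. The cells
$(1,1),(1,2),(2,2),(2,3),(3,3),(3,1)$ form a ring, so that no window gives a
DPP.

\begin{remark}[Exceptional windows]
The words ``infinitely many'' in (ii) cannot be replaced by ``one''. Let
$L_{xy}=\varepsilon-\1\{x<y\}$ with $\varepsilon>0$. All nonempty principal
minors equal $\varepsilon$, so $\det(I+L)_s=1+\varepsilon(2^{|s|}-1)$. By
\eqref{eq:L}, for small $\varepsilon$ this DPP is $S(1)$ for the stream with
rates:
\[
\nu(u)=\sum_{s\subseteq u}(-1)^{|u|-|s|}\log\{1+\varepsilon(2^{|s|}-1)\}
=\varepsilon+O(\varepsilon^2)>0 .
\]
Every pair is a shock, which violates (C2) when $n\geq4$.
\end{remark}

\subsection{Examples of kernels}

If every shock is an interval of $1,\ldots,n$, take $N_{xy}=1$ for $x\leq y$ and
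$N_{xy}=-\kappa_{xy}$ for $x>y$. For $s=\{x_1<\cdots<x_m\}$, subtracting
consecutive rows gives:
\begin{equation}
\label{eq:interval}
\det N_s=\prod_{i<m}(1+\kappa_{x_ix_{i+1}})=F(s).
\end{equation}
This is the case of \citet[Lemma~1.2]{borodin2008}.

Consider now $\cH=\{12,\,123,\,234,\,34,\,235\}$. No ordering makes these five
shocks intervals, since $123$, $234$ and $235$ extend the pair $23$ in three
different ways. The family is admissible for the circular order $1,2,3,4,5$, and
the construction of Appendix~\ref{app:noring} gives, for all rates and all $t$:
\[
N=\begin{pmatrix}
1&1&1&1&1\\
-\kappa_{12}&1&1&1&1\\
-\kappa_{13}&-\kappa_{23}&1&1&1\\
0&-\kappa_{24}&-\kappa_{34}&1&0\\
0&-\kappa_{25}&-\kappa_{25}&-\kappa_{25}&1
\end{pmatrix}.
\]

\subsection{Pairwise shocks and fully dependent streams}

We first record some consequences of the definition. A graph is \emph{chordal}
if it has no chordless cycle of length four or more. Edges are drawn as chords
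of the circle, and two edges \emph{cross} if their four ends are distinct and
alternate.

\begin{lm}
\label{lem:basic}
Let $\cH$ be admissible. Then:
\begin{enumerate}[label=(\roman*)]
\item the graph $\Gamma$ is chordal;
\item if two edges cross, each end of one is adjacent to an end of the other;
\item if $a,b,c,d$ occur in this order and $ab,bc,cd,da$ are edges, so are $ac$
and $bd$;
\item the shocks of every marginal stream form an admissible family.
\end{enumerate}
\end{lm}
\begin{proof}
A chordless cycle of length at least four is a ring, which gives (i). Part (ii)
follows from (C2). In (iii), if $b\not\sim d$, then $b$ and $d$ bypass each
other, contrary to (C3). The same argument applies to $a$ and $c$. Finally,
(C1)--(C3) involve only traces, which gives (iv).
\end{proof}

\begin{prop}
\label{prop:pairs}
If all shocks are pairs, then $\cH$ is admissible if and only if every cycle of
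$\Gamma$ is a triangle.
\end{prop}
\begin{proof}
A chordal graph with a cycle of length at least four has a cycle of length
exactly four. If this cycle follows the circle, (C3) fails. Otherwise two of its
edges cross and (C2) fails. Conversely, a graph whose cycles are triangles is
built from edges and triangles attached at single vertices. Inserting each new
piece next to its vertex of attachment gives a drawing without crossings, so
(C2) holds. A failure of (C1) or (C3) would give a longer cycle.
\end{proof}

At the other extreme, when all pairs are dependent, there is exactly one
alternative to interval shocks.

\begin{prop}
\label{prop:dense}
Suppose that $x\sim y$ for all $x\neq y$. Then $\cH$ is admissible if and only
if the items can be numbered so that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item every shock is an interval;
\item $V$ is partitioned into three intervals $U_1,U_2,U_3$, and every shock is
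an interval within one of them or a union of two or three of them.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

\section{Aggregation in constrained models}
\label{sec:constrained}

\subsection{The class \texorpdfstring{$\cL_\Sigma$}{L Sigma}}

Let $\nu_*$ be the smallest rate of a shock.

\begin{prop}
\label{prop:sigma}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If the shocks are disjoint pairs, $S(t)$ has a kernel in $\cL_\Lambda$ for
every $t$.
\item Otherwise, $S(t)$ has no kernel in $\cL_\Sigma$ when $t>(\log9)/\nu_*$.
\item If some shock has three or more items, $S(t)$ also has no kernel in
$\cL_\Sigma$ when $t$ is small enough.
\end{enumerate}
\end{prop}
\begin{proof}
For (i), take $L_{xx}=e^{t\nu(\{x\})}-1$ and, for each shock $xy$:
\[
L_{xy}=-L_{yx}=\{(1+L_{xx})(1+L_{yy})\kappa_{xy}\}^{1/2}.
\]
With zeros elsewhere, the second identity in \eqref{eq:L} holds.

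For the other parts, let $e_k$ be the sum of the principal minors of order $k$
of a real $3\times3$ matrix with positive semidefinite symmetric part. Its
eigenvalues $z_i$ have nonnegative real parts, which gives the Routh--Hurwitz
inequality:
\begin{equation}
\label{eq:RH}
e_1e_2-e_3=(z_1+z_2)(z_1+z_3)(z_2+z_3)\geq0 .
\end{equation}

In (ii) there is a connected triple $xyz$. If $L\in\cL_\Sigma$, then
$I-K=(I+L)^{-1}$ has a positive definite symmetric part. So has its submatrix on
$xyz$, rescaled symmetrically to a unit diagonal. The minors of the latter are
given by $F$, and \eqref{eq:RH} yields:
\[
F(xyz)\leq3\{F(xy)+F(xz)+F(yz)\}.
\]
By \eqref{eq:F}, each term in braces is at most $e^{-t\nu_*}F(xyz)$. Hence
$e^{t\nu_*}\leq9$.

In (iii), let $s$ be a triple inside a shock and $p_k=\PP(|S(t)\cap s|=k)$. By
\citet[Proposition~1]{gl2026a}, a likelihood kernel is in $\cL_\Sigma$ if and
only if $\|I-2K\|_2\leq1$. This condition passes to $K_s$. Applying
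\eqref{eq:RH} to the likelihood kernel of $S(t)\cap s$ gives
$p_1p_2\geq p_0p_3$, an inequality also used by \citet{gl2026b}. As $t\to0$, the
left side is $O(t^2)$, whereas the right side is equivalent to $t\rho_s$.
\end{proof}

\subsection{The diagonal-skew model}

For $\cL_\Lambda$, no underlying continuous-time stream is needed, and the
kernels may vary over time.

\begin{prop}
\label{prop:lambda}
Let $S_1,\ldots,S_m$, $m\geq2$, be independent DPPs with kernels
$\Lambda_\tau+A_\tau\in\cL_\Lambda$, where the matrices $A_\tau$ have the same
zero entries. Their union has a kernel in $\cL_\Lambda$ if and only if each row
of $A_1$ has at most one nonzero entry.
\end{prop}
\begin{proof}
For a kernel in $\cL_\Lambda$, let
$b_{xy}=A_{xy}^2/\{(1+\Lambda_{xx})(1+\Lambda_{yy})\}$. After division by their
diagonal entries, the minors of $I+L$ on a pair and on a triple are $1+b_{xy}$
and $1+b_{xy}+b_{xz}+b_{yz}$. By \eqref{eq:L}, these quantities are multiplied
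under independent unions. A kernel in $\cL_\Lambda$ for the union thus requires:
\[
\prod_\tau(1+b_{xy,\tau}+b_{xz,\tau}+b_{yz,\tau})-1
=\sum_{e\in\{xy,xz,yz\}}\Big\{\prod_\tau(1+b_{e,\tau})-1\Big\}.
\]
The left side exceeds the right by at least $b_{xy,1}b_{xz,2}$, which must
therefore vanish. Conversely, if the kernels have common diagonal blocks of size
at most two, multiply the numbers $1+\Lambda_{xx}$ and $1+b_{xy}$ over $\tau$.
The products are at least one, so they define a kernel in $\cL_\Lambda$.
\end{proof}

The weekly breach model fitted by \citet{gl2026a} has kernels $D_\tau(I+R)D_\tau$
with $D_\tau$ positive diagonal and several nonzero entries in each row of the
skew-symmetric matrix $R$. Under that model, the two-week sets have no
diagonal-skew kernel.

\section{Conclusion}
\label{sec:conclusion}

For a stream with stationary independent increments, being determinantal at all
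frequencies is a combinatorial property of the shocks, given by (C1)--(C3).
Unrestricted nonsymmetric kernels can describe large dependent groups at every
frequency. Kernels in $\cL_\Sigma$ cannot, so a fitted model in this class with
three or more dependent items should be interpreted together with its window.

Two problems remain open. Proposition~\ref{prop:main} does not cover DPPs that
stay determinantal under unions without being infinitely divisible; we have
treated these only within $\cL_\Lambda$. It also leaves aside streams with
serial dependence.

\appendix
\section{Proofs}

\subsection{Cycle weights and long rings}
\label{app:cycles}

In this subsection and the next, matrices may be complex. Let $W$ have a unit
diagonal. A \emph{tour} $\gamma=(x_1\cdots x_m)$ is a directed cyclic arrangement
of $m\geq2$ distinct items, which need not follow the edges of $\Gamma$. Its
weight is $W(\gamma)=W_{x_1x_2}\cdots W_{x_mx_1}$. Let $C_W(s)$ be
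$(-1)^{|s|-1}$ times the sum of the weights of the tours with vertex set $s$.
Grouping permutations by their cycles and applying M\"obius inversion gives the
standard formula \citep[see][]{lin2009}:
\begin{equation}
\label{eq:cumulant}
C_W(s)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!
\prod_{r\in\mathcal P}\det W_r,
\end{equation}
where $\mathcal P$ runs over the partitions of $s$. The next lemma is a form of
the classical fact that an irreducible matrix has an irreducible determinantal
polynomial.

\begin{lm}
\label{lem:factor}
Let $s$ be the disjoint union of $s_1$ and $s_2$, and suppose that
$\det W_r=\det W_{r\cap s_1}\det W_{r\cap s_2}$ for all $r\subseteq s$. Then every
tour within $s$ that meets both $s_1$ and $s_2$ has weight zero.
\end{lm}
\begin{proof}
Let $Z$ be a diagonal matrix of indeterminates $z_x$, $x\in s$. The polynomial
$\det(Z+W_s)$ factors over $s_1$ and $s_2$. For $x\in s_1$ and $y\in s_2$,
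differentiating its logarithm in $z_x$ and $z_y$ gives:
\[
[(Z+W_s)^{-1}]_{xy}\,[(Z+W_s)^{-1}]_{yx}=0 .
\]
Suppose that a directed path of nonzero entries leads from $x$ to $y$ within $s$,
and let $P$ be a shortest one. In the $(x,y)$ entry of the adjugate of $Z+W_s$,
the coefficient of $\prod_{i\in s\setminus P}z_i$ is, up to sign, the product of
the entries along $P$. That entry is therefore a nonzero polynomial. Hence such
paths cannot exist in both directions.
\end{proof}

In particular, if $N$ satisfies \eqref{eq:N}, a tour of nonzero weight has a
connected vertex set.

\begin{lm}
\label{lem:square}
Suppose that $C_W(ac)=0$, $C_W(abc)\neq0$ and $C_W(acd)\neq0$. Then the weights of
$(abcd)$ and $(adcb)$ are, in some order:
\[
C_W(ad)\,C_W(cd)\,\frac{C_W(abc)}{C_W(acd)}
\qquad\text{and}\qquad
C_W(ab)\,C_W(bc)\,\frac{C_W(acd)}{C_W(abc)} .
\]
\end{lm}
\begin{proof}
We have $C_W(xy)=-W_{xy}W_{yx}$. Transposing if necessary, assume $W_{ac}=0$.
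Then $C_W(abc)=W_{ab}W_{bc}W_{ca}$ and $C_W(acd)=W_{ad}W_{dc}W_{ca}$, and
substitution gives the result.
\end{proof}

We also apply these lemmas to inverses. Let $N$ satisfy \eqref{eq:N} and fix
$p\subseteq V$. For $e\subseteq p$ with $|e|\geq2$, put
$\omega_e=\exp\{t\sum_{u\cap p=e}\nu(u)\}\geq1$. By Jacobi's identity,
$\det(N_p^{-1})_s=F(p\setminus s)/F(p)$. Up to positive factors attached to the
single items of $s$, this ratio is
$\PP(S(t)\cap p\subseteq s)/\PP(S(t)\cap p=\varnothing)$. Dividing each row of
$N_p^{-1}$ by its positive diagonal entry therefore gives a matrix $G$ with:
\begin{equation}
\label{eq:G}
\det G_s=\prod_{e\subseteq s,\ |e|\geq2}\omega_e,\qquad s\subseteq p .
\end{equation}
Thus $C_G(xy)=\omega_{xy}-1\geq0$. If $ac$ is not a trace on $p$, then:
\begin{equation}
\label{eq:G3}
C_G(abc)=(\omega_{ab}-1)(\omega_{bc}-1)
+\omega_{ab}\omega_{bc}(\omega_{abc}-1).
\end{equation}

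\begin{lm}
\label{lem:ring}
If there is a ring of length $m\geq5$, then \eqref{eq:N} has no solution for any
$t>0$.
\end{lm}
\begin{proof}
Number the ring $p$ modulo $m$, and suppose that $G$ satisfies \eqref{eq:G}.
Since $C_G(\{i,i+1\})>0$, the entries $G_{i,i+1}$ and $G_{i+1,i}$ are nonzero. By
\eqref{eq:G3}, $C_G(\{i-1,i,i+1\})>0$, so for each $i$ either $G_{i-1,i+1}\neq0$
or $G_{i+1,i-1}\neq0$. The same alternative holds for at least three indices,
and two of them, $i$ and $j$, are not consecutive. Going around the ring in the
corresponding direction and skipping $i$ and $j$ gives a tour of nonzero weight.
Its vertex set consists of two separate runs of the ring, over which the minors
\eqref{eq:G} factor. This contradicts Lemma~\ref{lem:factor}.
\end{proof}

This proves the last statement of Proposition~\ref{prop:main}.

\subsection{Proof of Proposition~\ref{prop:main}: necessity}
\label{app:necessity}

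Clearly (i) implies (ii). We assume (ii), with complex kernels allowed, and
prove (iii).

\paragraph{Reduction to long windows.}
By Chevalley's theorem, the set of vectors of principal minors of complex
$n\times n$ matrices is described by finitely many polynomial equations and
inequations. Each of these polynomials, evaluated at $(F(s))_s$, is a finite
linear combination of functions $e^{\lambda t}$ with real $\lambda$. It either
vanishes identically or has finitely many real zeros. Hence \eqref{eq:N} has a
complex solution $N=N(t)$ for all but finitely many $t$. All limits below are
taken as $t\to\infty$.

We may assume that $\Gamma$ is connected and $n\geq4$. Indeed, admissible
components can be placed on disjoint arcs, and the conditions are empty for
three items or fewer.

By \eqref{eq:F}, $\prod_{r\in\mathcal P}F(r)\leq F(s)$ for every partition
$\mathcal P$ of $s$. The product is $o(F(s))$ if an edge joins two different
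blocks. So \eqref{eq:cumulant} gives:
\begin{equation}
\label{eq:CN}
C_N(s)=O(F(s)),\qquad\text{and}\qquad
C_N(s)/F(s)\to1\ \text{ if $s$ is connected}.
\end{equation}

\paragraph{Three estimates.}
For a tour $\gamma$ with vertex set $s$, define its relative weight
$q(\gamma)=|N(\gamma)|/F(s)$.

First, let $x\sim y$ be two vertices of $\gamma$ that are not consecutive on it.
This \emph{chord} cuts $\gamma$ into two shorter tours $\gamma_1,\gamma_2$, whose
vertex sets $s_1,s_2$ meet in $xy$. We have
$N(\gamma_1)N(\gamma_2)=-\kappa_{xy}N(\gamma)$. Let $\delta$ be the total rate of
the shocks that avoid $x$ and $y$ and meet both $s_1$ and $s_2$. Comparing
exponents in \eqref{eq:F} gives $F(s_1)F(s_2)=e^{-t\delta}F(s)F(xy)$. Therefore:
\begin{equation}
\label{eq:cut}
q(\gamma)=\frac{e^{-t\delta}}{1-e^{-t\rho_{xy}}}\;q(\gamma_1)\,q(\gamma_2).
\end{equation}

Second, the weights of the two tours on a triple have sum $C_N(xyz)$ and product
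$-\kappa_{xy}\kappa_{yz}\kappa_{xz}$. A shock containing two items of the triple
contributes once to $F(xy)F(yz)F(xz)$ and twice to $F(xyz)^2$. A shock containing
all three contributes three and four times, respectively. Hence:
\begin{equation}
\label{eq:triple}
q(xyz)=O(1),\qquad q(xyz)\,q(zyx)\to0 .
\end{equation}

Third, suppose that $ab,bc,cd,da$ are edges and that $a\not\sim c$. Then
$C_N(abc)=\kappa_{ab}\kappa_{bc}$ and $C_N(acd)=\kappa_{ad}\kappa_{cd}$. By
Lemma~\ref{lem:square}, the weight of $(abcd)$ is one of these two numbers. They
are at most $F(abc)$ and $F(acd)$, so:
\begin{equation}
\label{eq:diamond}
q(abcd)\to0 .
\end{equation}

\paragraph{All relative weights are bounded.}
We use induction on the length $m$ of $\gamma$. The case $m=2$ is immediate, and
$m=3$ is \eqref{eq:triple}. If $\gamma$ has a chord, we apply \eqref{eq:cut}.
Let then $m\geq4$, let $\gamma$ have no chord, and consider a $t$ with
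$N(\gamma)\neq0$. The vertex set $s$ is connected, so $\Gamma[s]$ is a cycle or a
path that follows $\gamma$.

If it is a cycle, it is a ring. Then $m=4$ by Lemma~\ref{lem:ring}, and
\eqref{eq:diamond} applies. If it is a path $x_1,\ldots,x_m$, with
$\gamma=(x_1\cdots x_m)$, then $N_{x_ix_j}=0$ for $j\geq i+2$. Otherwise,
shortcutting $\gamma$ from $x_i$ to $x_j$ would give a tour of nonzero weight on a
disconnected set. So $\gamma$ is the only tour of nonzero weight with vertex set
$s$, and $|N(\gamma)|=|C_N(s)|=O(F(s))$.

\paragraph{The circle and condition (C2).}
By \eqref{eq:CN}, there are a tour $\gamma_0$ through all of $V$ and a sequence
$t\to\infty$ along which $q(\gamma_0)$ stays bounded away from zero. From now on
we keep to this sequence, and call a tour \emph{dominant} if $\liminf q>0$. Since
all relative weights are bounded, \eqref{eq:cut} shows that every chord of a
dominant tour has $\delta=0$ and cuts it into two dominant tours.

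Place the items on the circle in the order of $\gamma_0$. If $a,b,c,d$ occur in
this order and $a\sim c$, then $ac$ is a chord of $\gamma_0$, and $\delta=0$ gives
(C2).

\paragraph{Condition (C3).}
Suppose that $a,b,c,d$ occur in the order of $\gamma_0$ and that $b$ and $d$ bypass
each other. Put $p=abcd$ and $\gamma=(abcd)$. The four sides are edges. Cutting
$\gamma_0$ successively along those sides that are chords shows that $\gamma$ is
dominant. By \eqref{eq:diamond}, both diagonals are edges. Cutting $\gamma$ along
them shows that the four triples, oriented as in $\gamma$, are dominant. By
\eqref{eq:triple}, the reversed triples have $q\to0$.

Any other tour through $p$ reverses one of the triples, so it has $q\to0$ by
\eqref{eq:cut}. A permutation of $p$ with several cycles contributes $o(F(p))$ to
$\det N_p$, since $p$ is connected. Thus every term in the expansion of
$\det N_p=F(p)$ is $o(F(p))$, except for $-N(\gamma)$. It follows that
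$N(\gamma)/F(p)\to-1$. Moreover, $N_{xy}(N_p^{-1})_{yx}\det N_p$ is the sum of the
terms that use the entry $(x,y)$. Hence $N_{xy}(N_p^{-1})_{yx}\to1$ for each step
$x\to y$ of $\gamma$. Multiplying over the four steps gives:
\[
F(p)\,N_p^{-1}(adcb)\to-1 .
\]
So the weight $G(adcb)$, with $G$ as in \eqref{eq:G}, eventually has a negative
real part.

On the other hand, $b\sim d$ and (C2) show that $ac$ is not a trace on $p$. The
two bypasses and \eqref{eq:G3} give $C_G(abc)>0$ and $C_G(acd)>0$. By
Lemma~\ref{lem:square}, $G(adcb)$ is real and nonnegative. This contradiction
proves (C3).

\paragraph{Condition (C1).}
Lemma~\ref{lem:ring} excludes rings of length five or more. A ring of length
four violates (C3) if it follows the circle, and (C2) otherwise. \qed

\subsection{Proof of Proposition~\ref{prop:main}: sufficiency without rings}
\label{app:noring}

Fix $t>0$. In this subsection, $\cH$ is admissible and has no ring of length
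three, hence no ring at all. We construct a real solution of \eqref{eq:N}, using
two known results.

A vertex is \emph{simplicial} if its neighbors are pairwise adjacent.
\citet{dirac1961} shows that a chordal graph is either complete or has two
nonadjacent simplicial vertices.

A \emph{special cycle} of a family of sets is a cyclic sequence of $m\geq3$
distinct items such that each consecutive pair is the trace, on these $m$ items,
of a member of the family. \citet{brouwer1980} show that if there is no special
cycle, then some item has the property that the members containing it are
totally ordered by inclusion.

\begin{lm}
\label{lem:leaf}
Let $s$ be connected, with $|s|\geq2$. There are items $v\sim w$ of $s$,
consecutive in the circular order of $s$, such that every shock containing $v$
and another item of $s$ contains $w$.
\end{lm}
\begin{proof}
We first check that there is no special cycle. A shortest one is not a ring, so
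it carries a proper trace $e$, with at least two items, that is not one of its
consecutive pairs. Take a maximal run of the cycle outside $e$, together with the
two items of $e$ that enclose it. This is a shorter special cycle, which is a
contradiction.

It follows by induction that there is a tree on $s$ in which every trace is
connected. Indeed, remove the item given by the Brouwer--Kolen theorem for the
traces on $s$. Then attach it as a leaf to another item of the smallest trace of
size at least two that contains it, or to any item if there is no such trace.

Every tree $T$ on $s$ satisfies:
\[
\sum_{xy\in T}\rho_{xy}\leq\sum_{u\in\cH}\nu(u)(|u\cap s|-1)_+,
\]
with equality if and only if every trace is connected in $T$. Among the trees
that give equality, choose $T$ of least total Euclidean length. Its edges are
edges of $\Gamma$: since $s$ is connected, some trace meets both sides of a given
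edge of $T$, and must then contain it.

Suppose that two edges $ac$ and $bd$ of $T$ cross. By (C2), a shock containing
one of them contains at least three of the four items. Summing over the shocks
gives inequalities of the type introduced by \citet{kalmanson1975}:
\[
\rho_{ac}+\rho_{bd}\leq\min\{\rho_{ab}+\rho_{cd},\ \rho_{ad}+\rho_{bc}\}.
\]
Deleting $ac$ and $bd$ leaves three components, one of which contains an end of
each deleted edge. Join each of these two ends to the remaining end of the other
edge. This replaces the diagonals by two opposite sides and yields a tree. The
new tree still gives equality and is strictly shorter, a contradiction. So $T$
has no crossing.

Finally, choose a leaf $v$ of $T$, with neighbor $w$, and an open arc with ends
$v$ and $w$, so that the arc contains as few items of $s$ as possible. An edge of
$T$ leaving this arc can only end at $w$. If the arc contained an item, it would
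therefore contain a leaf of $T$ whose neighbor lies in the arc or equals $w$.
This would give an arc with fewer items. Hence $v$ and $w$ are consecutive. A
trace containing $v$ and another item is connected in $T$, so it contains $w$.
\end{proof}

\paragraph{Entries on the edges.}

\begin{lm}
\label{lem:edges}
There are real numbers $N_{xy}$, for $x\sim y$, such that:
\begin{equation}
\label{eq:edges}
N_{xy}N_{yx}=-\kappa_{xy},\qquad N_{xy}N_{yz}N_{zx}=-\kappa_{xyz},
\end{equation}
for every edge $xy$ and every clockwise triangle $x,y,z$ of $\Gamma$.
\end{lm}
\begin{proof}
A triangle of $\Gamma$ is not a ring, so it lies in a shock and $\kappa_{xyz}>0$.

Let $a,b,c,d$ be pairwise adjacent and in clockwise order. On these four items,
$ac$ is not a trace by (C2), and $abc$ and $acd$ are not both traces by (C3).
Hence one of $\rho_{abc},\rho_{acd}$ equals $\rho_{ac}$ and the other equals
$\rho_{abcd}$. The same applies to the other diagonal, so:
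\[
\frac{\kappa_{abc}\,\kappa_{acd}}{\kappa_{ac}}=\kappa_{abcd}
=\frac{\kappa_{abd}\,\kappa_{bcd}}{\kappa_{bd}} .
\]
Any entries satisfying the first relation in \eqref{eq:edges} obey the parallel
identity:
\[
\frac{N(abc)\,N(acd)}{\kappa_{ac}}=-N(abcd)=\frac{N(abd)\,N(bcd)}{\kappa_{bd}} .
\]
Therefore, if the second relation holds for three of the four triangles, it
holds for the fourth.

Now remove a simplicial vertex $v$ and define the remaining entries by
induction. If $v$ has a neighbor $w$, set $N_{vw}=1$ and $N_{wv}=-\kappa_{vw}$.
For every other neighbor $x$, the relations for the edge $vx$ and the triangle
$vwx$ determine $N_{vx}$ and $N_{xv}$. The relation for any further triangle
$vxy$ follows by considering the four items $v,w,x,y$.
\end{proof}

If $x,y,z$ is a clockwise triangle and every shock containing $x$ and $z$
contains $y$, then $\kappa_{xyz}=\kappa_{xz}$, and \eqref{eq:edges} gives:
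\begin{equation}
\label{eq:middle}
N_{xz}=N_{xy}N_{yz}.
\end{equation}

\paragraph{The other entries.}
Call a path $x_0,\ldots,x_m$ of $\Gamma$ \emph{forward} if its vertices occur in
this order on the clockwise arc from $x_0$ to $x_m$. For an induced path $P$, let
$\beta(P)=N_{x_0x_1}\cdots N_{x_{m-1}x_m}$ if $P$ is forward, and $\beta(P)=0$
otherwise. For $0<k<m$ we have:
\begin{equation}
\label{eq:concat}
\beta(x_0,\ldots,x_m)=\1\{x_0,x_k,x_m\text{ are clockwise}\}\,
\beta(x_0,\ldots,x_k)\,\beta(x_k,\ldots,x_m).
\end{equation}

\begin{lm}
\label{lem:paths}
All induced paths from $x$ to $y$ have the same value of $\beta$.
\end{lm}
\begin{proof}
We first show that if $z$ is adjacent to all the vertices of an induced path
$x_0,\ldots,x_m$, with $m\geq2$, then:
\begin{equation}
\label{eq:fan}
\beta(x_0,\ldots,x_m)=\beta(x_0,z,x_m).
\end{equation}

Let $m=2$. By Lemma~\ref{lem:basic}(iii), $x_1$ and $z$ lie on the same arc
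between $x_0$ and $x_2$. Either both sides of \eqref{eq:fan} vanish or, up to
exchanging $x_1$ and $z$, the order $x_0,x_1,z,x_2$ is clockwise. In that case the
edges $x_0z$ and $x_1x_2$ cross. Since $x_0\not\sim x_2$, (C2) shows that a shock
containing $x_0z$ contains $x_1$, and a shock containing $x_1x_2$ contains $z$. By
\eqref{eq:middle}:
\begin{equation}
\label{eq:fan2}
N_{x_0z}=N_{x_0x_1}N_{x_1z},\qquad N_{x_1x_2}=N_{x_1z}N_{zx_2},
\end{equation}
which gives \eqref{eq:fan}.

Let $m\geq3$, and consider the five items $x_0,\ldots,x_3,z$. By
Lemma~\ref{lem:basic}(ii), neither $x_2x_3$ nor $zx_3$ crosses $x_0x_1$. So $x_0$
and $x_1$ are consecutive among the five, and by symmetry so are $x_2$ and $x_3$.
As in the case $m=2$, $z$ is on the same side of $x_0x_2$ as $x_1$, and on the
same side of $x_1x_3$ as $x_2$. The circular order is therefore
$x_0,x_1,z,x_2,x_3$ or its reverse. In particular, $x_1x_2$ crosses $zx_3$,
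whereas $x_0x_1$ does not cross $zx_2$. If $m\geq4$, the second statement applied
to $x_1,\ldots,x_4$ contradicts the first. So $m=3$. If the order is
counterclockwise, both sides of \eqref{eq:fan} vanish. If it is clockwise, we
have \eqref{eq:fan2} and, in the same way, $N_{zx_3}=N_{zx_2}N_{x_2x_3}$. This
proves \eqref{eq:fan}.

Now let $P=(x,x_1,\ldots,y)$ and $Q=(x,z,\ldots,y)$ be distinct induced paths, so
that $x\not\sim y$. We use induction on the size of $r=P\cup Q$. If $x_1=z$, the
result follows from \eqref{eq:concat} and the induction hypothesis.

Suppose $x_1\neq z$, so that $z\notin P$. An interior vertex of an induced path
is not simplicial. By Dirac's theorem, $x$ is thus simplicial in $\Gamma[r]$, and
$x_1\sim z$. For the same reason, one of $x_1$ and $z$ is simplicial in
$\Gamma[r-x]$. By symmetry we may assume that $x_1$ is, and then $z\sim x_2$. Let
$x_m$, $m\geq2$, be the last neighbor of $z$ on $P$. Since $\Gamma$ is chordal,
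$z$ is adjacent to all of $x,x_1,\ldots,x_m$. The path
$\widetilde P=(x,z,x_m,\ldots,y)$ is induced, and $\beta(\widetilde P)=\beta(P)$
by \eqref{eq:concat} and \eqref{eq:fan}. It has the same first step as $Q$, so
$\beta(\widetilde P)=\beta(Q)$ by the previous case.
\end{proof}

We can now define $N$. Set $N_{xx}=1$. For $x\neq y$, set $N_{xy}=\beta(P)$ for
any induced path $P$ from $x$ to $y$, and $N_{xy}=0$ if there is none. This
agrees with Lemma~\ref{lem:edges} on the edges. We prove \eqref{eq:N} by
induction on $|s|$, the case $|s|\leq1$ being trivial.

\paragraph{Disconnected sets.}
Let $r$ be connected and $z\in r$. We claim that a tour of nonzero weight within
$r-z$ stays in one component of $r-z$. Order $r-z$ linearly, going clockwise from
$z$. Let $X$ and $Y$ be two components. By Lemma~\ref{lem:basic}(ii), no edge
within $X$ crosses an edge within the connected set $Y+z$. So no item of $Y$ lies
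between the ends of an edge of $X$, and the components are intervals of the
linear order. If $x$ and $y$ lie in different components and $N_{xy}\neq0$, an
induced path from $x$ to $y$ within $r$ is forward and passes through $z$. Hence
$y$ precedes $x$. A tour of nonzero weight can thus only move from a component to
an earlier one, which proves the claim.

Given a tour of nonzero weight, start from the component of $\Gamma$ that
contains it. Delete the items outside the tour one at a time, keeping at each
step the component that contains the tour. By the claim, the vertex set of the
tour is connected. Consequently $\det N_s$ factors over the components of $s$. So
does $F(s)$, and the induction hypothesis applies.

\paragraph{Connected sets.}
Take $v$ and $w$ from Lemma~\ref{lem:leaf}, and suppose that $w$ follows $v$
clockwise in $s$. We claim that:
\begin{equation}
\label{eq:rows}
N_{vy}=N_{vw}N_{wy},\qquad y\in s-v .
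\end{equation}
This is trivial for $y=w$. Every other neighbor of $v$ in $s$ is a neighbor of
$w$. Hence $s-v$ is connected, and on an induced path $w,y_1,\ldots,y$ within
$s-v$, the item $v$ has no neighbor beyond $y_1$. If $v\not\sim y_1$, put $v$ in
front of the path. If $v\sim y_1$, replace $w$ by $v$, and note that
$N_{vy_1}=N_{vw}N_{wy_1}$ by \eqref{eq:middle}. In both cases we obtain an induced
path from $v$ to $y$. Since $v$ immediately precedes $w$, it is forward exactly
when the original path is. This proves \eqref{eq:rows}.

Subtracting $N_{vw}$ times row $w$ from row $v$ of $N_s$ leaves only the diagonal
entry, so:
\[
\det N_s=(1+\kappa_{vw})\det N_{s-v}=e^{t\rho_{vw}}F(s-v)=F(s).
\]
The last equality holds because the shocks containing $v$ and another item of
$s$ are exactly those containing $vw$. If $w$ precedes $v$, the same argument
applies to the columns. \qed

\subsection{Proof of Proposition~\ref{prop:main}: rings of length three}
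\label{app:triangle}

\begin{lm}
\label{lem:split}
Let $\cH$ be admissible, with a ring of length three. There are a partition
$V=X_1\cup X_2\cup X_3$ and nonempty sets $U_k\subseteq X_k$ such that every shock
lies within one $X_k$ or is a union of two or three of the $U_k$. The three
unions of two are shocks.
\end{lm}
\begin{proof}
Let $x_1x_2x_3$ be the ring, and let $u_k$ be a shock that omits $x_k$ and
contains the other two items. Let $U_k$ consist of the items that are outside
$u_k$ and inside the other two shocks. These sets are disjoint, and we denote
their union by $U$. What follows applies to any choice of $x_k\in U_k$, and we
write $1,2,3$ for the chosen items.

Let $y$ be a fourth item adjacent to at least two of $1,2,3$. We claim that $y$
belongs to some $U_k$, and that a shock containing $x_j$, for some $j\neq k$,
contains both or neither of $x_k$ and $y$.

By symmetry, assume that the circular order is $1,y,2,3$, and take traces on
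these four items. If $y\sim1$ and $y\sim2$, then $y\sim3$ by
Lemma~\ref{lem:basic}(iii). So $y\sim3$ in all cases, and (C2) excludes the
traces $12$ and $y3$. Thus $u_3$ has trace $1y2$, and $y$ bypasses $3$ between $1$
and $2$. By (C3), either all the shocks containing $13$ contain $y$, or all those
containing $23$ do. By symmetry, assume the former. This excludes the traces $13$
and $123$. Then $u_2$ has trace $31y$, and $1$ bypasses $2$ between $3$ and $y$.
Since $u_1$ contains $23$ and omits $1$, (C3) implies that all the shocks
containing $y2$ contain $1$. This excludes the traces $y2$ and $y23$, and shows
that $y\in U_1$. The six excluded traces are exactly those that contain $2$ or
$3$ and only one of $1$ and $y$. The claim follows.

Suppose that a shock meets at least two of the $U_k$. Choose $x_k$ in the shock
whenever it meets $U_k$. By the claim, the shock is contained in $U$ and contains
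every $U_k$ that it meets. In particular, each $u_k$ is a union of two of the
sets.

Next, a component of $\Gamma[V\setminus U]$ has neighbors in at most one $U_k$.
Otherwise, take a shortest path with a nonempty interior outside $U$ that joins
two different sets $U_k$. Its ends are adjacent, so it closes into a chordless
cycle, which must be a triangle. Its interior item then contradicts the claim.

Let $X_k$ be the union of $U_k$ and the components adjacent to it, and add any
remaining components to $X_1$. A shock meeting at most one $U_k$ lies within a
single part, since its items are pairwise adjacent.
\end{proof}

The three parts are joined by blocks of rank one, a device familiar from the
principal minor assignment problem \citep{loewy1986}.

\begin{lm}
\label{lem:glue}
Let $V=X_1\cup X_2\cup X_3$ be a partition, and let $x_k\in U_k\subseteq X_k$ be
pairwise adjacent items. Suppose that every shock lies within one $X_k$ or is a
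union of sets $U_k$. If \eqref{eq:N} has a real solution on each set
$X_k+x_{k+1}$, with indices modulo three, then it has one on $V$.
\end{lm}
\begin{proof}
Write the solution on $X_k+x_{k+1}$ as
$\left(\begin{smallmatrix}N^k&f^k\\(g^k)'&1\end{smallmatrix}\right)$. For
$s_k\subseteq X_k$, let $\epsilon_k=\1\{s_k\cap U_k\neq\varnothing\}$. By
\eqref{eq:F}:
\[
F(s_k+x_{k+1})/F(s_k)=1+\kappa_{x_kx_{k+1}}\epsilon_k .
\]
Take a Schur complement, and divide $g^k$ by $-\kappa_{x_kx_{k+1}}\neq0$. Then,
for all $s_k\subseteq X_k$:
\begin{equation}
\label{eq:schur}
(g^k_{s_k})'\,(N^k_{s_k})^{-1}f^k_{s_k}=\epsilon_k .
\end{equation}

There is also a real solution $B$ on $x_1x_2x_3$. Indeed, the weights of the two
tours on this triple must have the real sum prescribed by \eqref{eq:cumulant},
and the product $-\kappa_{x_1x_2}\kappa_{x_2x_3}\kappa_{x_1x_3}<0$. They are
therefore real and nonzero. Let $B_{31}$ be one of them, set $B_{12}=B_{23}=1$
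and $B_{kk}=1$, and complete $B$ by $B_{jk}B_{kj}=-\kappa_{x_jx_k}$.

Let $N$ have diagonal blocks $N^k$ and off-diagonal blocks $B_{jk}f^j(g^k)'$. For
$s=s_1\cup s_2\cup s_3$, the matrix determinant lemma and \eqref{eq:schur} give:
\[
\frac{\det N_s}{F(s_1)F(s_2)F(s_3)}
=\det\{I_3+(B-I_3)\operatorname{diag}(\epsilon_1,\epsilon_2,\epsilon_3)\}
=F(\{x_k:\epsilon_k=1\}).
\]
Only the shocks meeting several parts contribute to $F(s)/\prod_kF(s_k)$. Such a
shock meets $s_k$ if and only if it contains $x_k$ and $\epsilon_k=1$. By
\eqref{eq:F}, this ratio is thus also $F(\{x_k:\epsilon_k=1\})$.
\end{proof}

We can now show that (iii) implies (i), by induction on $n$. If there is no ring
of length three, Appendix~\ref{app:noring} applies. Otherwise, take the partition
of Lemma~\ref{lem:split}. Each set $X_k+x_{k+1}$ has fewer than $n$ items, and
its marginal stream is admissible by Lemma~\ref{lem:basic}(iv). The induction
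hypothesis and Lemma~\ref{lem:glue} complete the proof of
Proposition~\ref{prop:main}. \qed

\subsection{Proof of Proposition~\ref{prop:dense}}
\label{app:dense}

In case (i), the stream is determinantal by \eqref{eq:interval}. In case (ii),
the traces on $U_k+x_{k+1}$ are intervals when $x_{k+1}$ is listed last, so
Lemma~\ref{lem:glue} applies with $X_k=U_k$. In both cases $\cH$ is admissible by
Proposition~\ref{prop:main}.

Conversely, let $\cH$ be admissible and $n\geq3$. Since all pairs are edges, (C2)
says that every shock is an arc of the circle. If there is a ring of length
three, Lemma~\ref{lem:split} applies. We have $X_k=U_k$, because an item of
$X_k\setminus U_k$ would have no neighbor outside $X_k$. Each $U_k$ is the
complement of a shock, hence an arc. This is case (ii).

Suppose now that there is no ring. Call a set $p$ with $|p|\geq3$ \emph{covered}
if every pair that is consecutive in the circular order of $p$ lies in a trace
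other than $p$. Assume that a covered set exists, and let $p$ be a minimal one.
Since $p$ is not a ring and its traces are arcs, there is a trace $e$ with
$3\leq|e|<|p|$. Take three consecutive items $a,b,c$ of the arc $e$, and
$d\in p\setminus e$. Then $b$ bypasses $d$ between $a$ and $c$, so by (C3) the set
$p-b$ is not a trace on $p$. Every proper trace on $p$ therefore remains proper
on $p-b$, and the new consecutive pair $ac$ lies in $e-b$. Thus $p-b$ is covered,
which contradicts minimality.

Hence $V$ is not covered, and some consecutive pair lies in no shock other than
$V$. Cutting the circle between these two items turns every shock into an
interval. This is case (i). \qed

\end{document}
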